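\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{Estimating a fractional signal in noise:\\ A short proof of the asymptotic theory for the CSS estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract.}
This paper gives a short proof of consistency and asymptotic normality of the conditional-sum-of-squares (CSS) estimator in the fractional unobserved components model of Hartl (2021). The result needs repair before it can be proved. The CSS objective ignores the common scale of the two variance parameters, so a rule for choosing among its minimizers is required, and the limiting covariance matrix has to be corrected. The repaired result is established for all three parameters, for the exact finite-sample prediction errors, and on the original noncompact parameter space. Consistency follows from one matrix inequality, which covers stationary and nonstationary residuals alike. Asymptotic normality follows from a Neumann series showing that the filter is analytic in the parameters. No asymptotic theory for ARFIMA models is used, and the covariance matrix is obtained explicitly.

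\paragraph{Keywords.} Conditional sum of squares, long memory, Toeplitz matrices, unobserved components.

\paragraph{JEL-Classification.} C13, C22.

\section{Introduction}
To track the COVID-19 contact rate, Hartl (2021) models a noisy measurement as the sum of a fractionally integrated signal and white noise. The integration order $d$ and the two variances are estimated by minimizing the sum of squared one-step prediction errors. The main theoretical claim, theorems 3.2 and 3.3 of that paper, is that this CSS estimator is consistent and asymptotically normal. Two features make such a claim hard to prove. The objective diverges when $d$ falls short of its true value by $1/2$ or more, and the prediction errors come from a time-varying filter that has no explicit coefficients.

Earlier work approaches the problem through fractional models with a single shock. For these, Hualde and Robinson (2011) prove consistency by cutting the range of $d$ into four intervals, each with its own argument, one of which involves a functional limit theorem. Nielsen (2015) covers the multivariate case, and Robinson (2006) controls the effect of filter truncation on the score. Hartl, Tschernig, and Weber (2020) and Hartl (2021) pass to the reduced form of the unobserved components (UC) model in order to invoke this theory, the latter adding summability arguments for three orders of derivatives of the reduced form coefficients. The theory of fractional UC models is developed further in the dissertation of Hartl (2023).\footnote{As I recall it, that work already uses the variance ratio as a parameter, and no priority is claimed for this reparametrization. Its proofs were not available to me for a detailed comparison.}

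The first contribution of this paper is a direct proof that dispenses with these steps. For consistency, the objective is only bounded from below. After overdifferencing the data and adding a small multiple of the identity to their covariance matrix, one fixed quadratic form serves as a lower bound on a whole neighborhood of any wrong parameter value. The point $d=d_0-1/2$ then plays no special role. For asymptotic normality, the exact filter is written as a Neumann series that converges for complex parameters, so that Cauchy's formula takes care of all derivatives. Since the score has mean exactly zero, no rate of convergence for the filter is needed.

The second contribution is a correct statement. Taken literally, the two theorems are false, because the CSS objective is constant along rays in the parameter space. Section \ref{sec:est} specifies a minimizer for which both conclusions hold, and shows that the side conditions used for asymptotic normality cannot be dropped.

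Several ingredients are borrowed. Adding a constant to a spectral density to prove consistency is due to Hannan (1973), and the covering argument to Wald (1949). Overdifferencing is used as an estimation device by Griffin, Samorodnitsky, and Matteson (2020), whereas here it enters only the proof. The approximation by Toeplitz matrices is classical (Grenander and Szeg\H{o}, 1958; Gray, 2006), as is the approximation of quadratic forms by banded ones (e.g.\ Giraitis and Surgailis, 1990). Extending a contraction from exponent $2$ to nearby exponents by interpolation is the device of Meyers (1963). It takes the place of inequalities for finite predictors and their derivatives (Baxter, 1962; Subba Rao and Yang, 2021). Fourth cumulant terms in stationary signal-plus-noise models are known from Dunsmuir (1979) and Hosoya and Taniguchi (1982).

Section \ref{sec:model} states the model, section \ref{sec:est} presents the estimator and the results, and section \ref{sec:concl} concludes. Appendix \ref{app:proofs} contains the proofs, and appendix \ref{app:qf} proves an elementary lemma on quadratic forms.

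\section{The fractional unobserved components model}\label{sec:model}
Let $\pi(d)=(\pi_j(d))_{j\ge0}$ be the Taylor coefficients of $(1-z)^d$, and write $\Delta_+^dx_t=\sum_{j=0}^{t-1}\pi_j(d)x_{t-j}$. As in the theorems of Hartl (2021), deterministic terms are absent.

\begin{assumption}[Signal plus noise]\label{a:model}
The data are generated by
\[
y_t=\Delta_+^{-d_0}\eta_t+u_t,\qquad t=1,\dots,n,
\]
where $\{\eta_t\}$ and $\{u_t\}$ are mutually independent white noise sequences with variances $\sigma_{\eta,0}^2$ and $\sigma_{u,0}^2$. The vector $\theta_0=(d_0,\sigma_{\eta,0}^2,\sigma_{u,0}^2)'$ belongs to $\Theta=(0,d_{\max}]\times(0,\infty)^2$.
\end{assumption}

\begin{assumption}[Conditional moments]\label{a:mom}
Conditional on the past of both sequences, the first four moments of $\eta_t$ and of $u_t$ are finite constants that do not depend on $t$.
\end{assumption}

These are assumptions 1 to 3 of Hartl (2021). The fourth cumulants are denoted by $\kappa_\eta=\E\eta_t^4-3\sigma_{\eta,0}^4$ and $\kappa_u=\E u_t^4-3\sigma_{u,0}^4$.

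In the frequency domain, $z=e^{i\lambda}$, and $\int g$ abbreviates $(2\pi)^{-1}\int_{-\pi}^{\pi}g(\lambda)\,d\lambda$. For $\theta=(d,\sigma_\eta^2,\sigma_u^2)'$ define
\[
f_\theta=\sigma_\eta^2|1-z|^{-2d}+\sigma_u^2,\qquad f_0=f_{\theta_0},\qquad F(\theta)=\exp\int\log f_\theta .
\]
The identity $\int\log|1-z|=0$ is used without further mention. A sequence $c=(c_j)_{j\ge0}$ is identified with its generating function $c(z)=\sum_jc_jz^j$.

\section{Parameter estimation and asymptotic theory}\label{sec:est}
With $y_{1:t}=(y_1,\dots,y_t)'$, the prediction errors of the fractional filter are $v_1(\theta)=y_1$ and
\[
v_{t+1}(\theta)=y_{t+1}-\Cov_\theta(y_{t+1},y_{1:t})\Var_\theta(y_{1:t})^{-1}y_{1:t},
\]
where the subscript indicates second moments computed as if $\theta$ were true. Put
\[
R_n(\theta)=\frac1n\sum_{t=1}^nv_t^2(\theta),\qquad F_t(\theta)=\Var_\theta(v_t(\theta)),\qquad \bar F_n(\theta)=\frac1n\sum_{t=1}^nF_t(\theta).
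\]
A CSS estimator is a minimizer of $R_n$ over $\Theta$.

Multiplying both variances by $\alpha>0$ leaves every $v_t$ unchanged. Hence, if $(\hat d,\hat\sigma_\eta^2,\hat\sigma_u^2)$ is a minimizer, so is $(\hat d,2\hat\sigma_\eta^2,2\hat\sigma_u^2)$, and the two cannot both be consistent. For the same reason the matrix $\Omega_0$ in Hartl (2021, theorem 3.3) annihilates $(0,\sigma_{\eta,0}^2,\sigma_{u,0}^2)'$, so the stated covariance matrix $\Omega_0^{-1}$ does not exist. The objective can only determine $d$ and the ratio $\rho=\sigma_\eta^2/\sigma_u^2$. The rescaling multiplies $\bar F_n$ by $\alpha$, however, so the scale can be fixed by matching the sum of squares to its model-implied expectation:
\begin{equation}\label{eq:est}
\hat\theta\in\arg\min_{\theta\in\Theta}R_n(\theta),\qquad \bar F_n(\hat\theta)=R_n(\hat\theta).
\end{equation}
The second condition merely selects among the CSS estimators and does not affect $\hat d$ or $\hat\rho$.

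The following lemma contains all that is needed about the filter.

\begin{lemma}[Analyticity of the filter]\label{l:filter}
For each $\theta_1\in\Theta$ there are $p\in(1,2)$, an open polydisc $U\subset\mathbb C^3$ centered at $\theta_1$, and holomorphic maps $c_t:U\to\ell^p$ and $F_t:U\to\mathbb C$, $1\le t\le\infty$, that are bounded uniformly in $t$ and $\theta$ and satisfy $c_t(\theta)\to c_\infty(\theta)$ in $\ell^p$ and $F_t(\theta)\to F_\infty(\theta)$. For real $\theta\in U$ and finite $t$, $F_t(\theta)$ is the variance defined above, and
\[
v_t(\theta)=\sum_{j=0}^{t-1}c_{t,j}(\theta)\Delta_+^dy_{t-j},\qquad F_t(\theta)\uparrow F(\theta),\qquad |c_\infty(z)(1-z)^d|^2=\frac{F(\theta)}{f_\theta}\quad\text{a.e.}
\]
\end{lemma}

The proof, given in appendix \ref{app:proofs}, writes the normal equations as a fixed point problem for a contraction.

\begin{theorem}[Consistency]\label{t:cons}
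Let assumptions \ref{a:model} and \ref{a:mom} hold. With probability tending to one, \eqref{eq:est} has a solution. Every CSS estimator satisfies $(\hat d,\hat\rho)\pto(d_0,\rho_0)$, and every solution of \eqref{eq:est} satisfies $\hat\theta\pto\theta_0$.
\end{theorem}

The proof in appendix \ref{app:proofs} uses the monotonicity of $F_t$ to bound $R_n$ from below by a quadratic form in an inverse covariance matrix. Enlarging that matrix lowers the form and makes its limit elementary. Jensen's inequality then separates every wrong parameter value from $\theta_0$, including the limiting cases $d=0$, $\rho=0$, and $\rho=\infty$.

\begin{theorem}[Asymptotic normality]\label{t:norm}
Let assumptions \ref{a:model} and \ref{a:mom} hold with $d_0<d_{\max}$. The matrix
\[
\Gamma=\int\frac{\partial\log f_\theta}{\partial\theta}\frac{\partial\log f_\theta}{\partial\theta'}\bigg|_{\theta=\theta_0}
\]
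is positive definite, and every CSS estimator satisfies $\sqrt n(\hat d-d_0)\dto\mathrm N(0,2(\Gamma^{-1})_{11})$. If $\{\eta_t^4\}$ and $\{u_t^4\}$ are uniformly integrable, then every solution of \eqref{eq:est} satisfies
\[
\sqrt n(\hat\theta-\theta_0)\dto\mathrm N\big(0,\;2\Gamma^{-1}+\diag(0,\kappa_\eta,\kappa_u)\big).
\]
\end{theorem}

The proof in appendix \ref{app:proofs} observes that \eqref{eq:est} minimizes a single smooth criterion, whose score is a centered quadratic form in the shocks. For Gaussian shocks the covariance matrix is the inverse of the Whittle information $\Gamma/2$. Excess kurtosis affects the two variance estimates but not $\hat d$.

Neither side condition can be dropped. If $d_0=d_{\max}$, then $\hat d\le d_0$, which excludes a nondegenerate centered normal limit. Uniform integrability is automatic when each sequence of shocks is identically distributed, and thus under the stationarity on which the proof in Hartl (2021) relies. Without it, an example at the end of appendix \ref{app:proofs} shows that no CSS estimator of $\theta_0$ need be asymptotically normal.

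\section{Conclusion}\label{sec:concl}
Once its scale is fixed, the CSS estimator of the fractional UC model is consistent and asymptotically normal. A lower bound for the objective replaces the separate analysis of nonstationary residuals, and analyticity replaces the bounds on derivatives and truncation errors. The explicit covariance matrix can be used for standard errors in place of the inverse Hessian of the three-parameter CSS objective, which does not exist at an interior minimizer.

\appendix
\section{Proofs}\label{app:proofs}
Besides Cauchy's integral formula, four textbook results are used.
\begin{itemize}
\item \emph{Szeg\H{o}'s formula.} If $g\ge0$ is bounded and even, and $\log g$ is integrable, the infimum of $\int|c(z)|^2g$ over real $c\in\ell^2$ with $c_0=1$ equals $\exp\int\log g$.
\item \emph{Riesz--Thorin.} Operator norms on complex $\ell^p$ obey $\|K\|_p\le\|K\|_1^{2/p-1}\|K\|_2^{2-2/p}$ for $1<p<2$.
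\item \emph{Young's inequality.} $\|a*c\|_r\le\|a\|_q\|c\|_p$ if $p,q,r\ge1$ and $1/p+1/q=1+1/r$.
\item \emph{Martingale CLT} (Hall and Heyde, 1980, corollary 3.1). If $(D_t,\mathcal G_t)$ is a martingale difference sequence, $\{D_t^2\}$ is uniformly integrable, and $n^{-1}\sum_{t\le n}\E(D_t^2|\mathcal G_{t-1})\pto V$ for a constant $V$, then $n^{-1/2}\sum_{t\le n}D_t\dto\mathrm N(0,V)$.
\end{itemize}
From $\pi_j(d)=\prod_{k=1}^j(1-(1+d)/k)$ and $|1-x|^2\le\exp(-2\operatorname{Re}x+|x|^2)$ one has $\pi_j(d)=O(j^{-1-\operatorname{Re}d})$, locally uniformly in $d\in\mathbb C$. Therefore
\begin{equation}\label{eq:pi}
d\mapsto\pi(d)\in\ell^q\quad\text{is holomorphic on }\{\operatorname{Re}d>1/q-1\}.
\end{equation}

Let $\xi_t=(\eta_t/\sigma_{\eta,0},u_t/\sigma_{u,0})'$ and $\xi=(\xi_1',\dots,\xi_n')'$. A prime denotes the transpose, a star the conjugate transpose, and $\|\cdot\|$ the spectral norm. For a matrix-valued $\beta=\sum_{h\in\mathbb Z}\beta_{[h]}z^h$ with $\|\beta\|_{L^2}^2=\int\tr\beta^*\beta<\infty$, let $T_n(\beta)$ be the matrix with blocks $\beta_{[t-s]}$, $1\le t,s\le n$. Write
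\[
|B|_n^2=n^{-1}\tr B^*B,\qquad B_n\sim\beta\quad\text{if}\quad|B_n-T_n(\beta)|_n\to0 .
\]
The relation $\sim$ respects sums and adjoints. Also, $|T_n(\beta)|_n\uparrow\|\beta\|_{L^2}$ and $\|T_n(\beta)\|\le\sup_\lambda\|\beta\|$. Lemma \ref{l:qf} in appendix \ref{app:qf} supplies a product rule, a law of large numbers, and a CLT for such matrices.

\begin{proof}[Proof of lemma \ref{l:filter}]
Let $A$ be convolution with $\pi(d)$, let $P_t$ be the projection on the coordinates $0,\dots,t-1$, with $P_\infty=I$, and set
\[
M_t=\sigma_\eta^2I+\sigma_u^2A'P_tA .
\]
First take $\theta$ real. As $c$ ranges over sequences with $c_0=1$, the sum $\sum_{j<t}c_j\Delta_+^dy_{t-j}$ ranges over all errors of linear predictors of $y_t$. Under $\theta$ it equals $\sum_{j<t}\{c_j\eta_{t-j}+(Ac)_ju_{t-j}\}$, with variance $c'M_tc-\sigma_\eta^2\sum_{j\ge t}c_j^2$. This variance does not involve $c_j$, $j\ge t$. Hence
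\[
F_t=\min\{c'M_tc:\ c\in\ell^2,\ c_0=1\},
\]
and the minimizer $c_t$ yields $v_t$. Since $M_t$ is nondecreasing in $t$, so is $F_t$. For $t=\infty$ one has $c'M_\infty c=\int|c(z)|^2g$ with the bounded function $g=|1-z|^{2d}f_\theta$, and the minimum is $F(\theta)$ by Szeg\H{o}'s formula.

The minimizer is characterized by $c_0=1$ and $(M_tc)_j=0$ for $j\ge1$, and the minimum equals $(M_tc)_0$. For $t=\infty$ these equations read $\int c_\infty(z)\bar z^jg=0$, $j\ge1$, and imply $\int|c_\infty(z)|^2\bar z^hg=0$ for $h\ge1$. The real function $|c_\infty(z)|^2g$ is therefore constant, and equal to $F(\theta)$.

With $e_0=(1,0,\dots)'$ and $k=\sigma_{\eta,1}^2+\sigma_{u,1}^2\|\pi(d_1)\|_1^2$, the same equations can be written as
\[
c=e_0+K_tc,\qquad K_t=(I-P_1)(I-M_t/k).
\]
At $\theta_1$ one has $\sigma_{\eta,1}^2I\le M_t\le kI$ and $\|M_t\|_1\le k$. Thus $\|K_t\|_2\le1-\sigma_{\eta,1}^2/k<1$ and $\|K_t\|_1\le2$. By Riesz--Thorin, $\sup_t\|K_t\|_p<1$ for some $p\in(1,2)$. By \eqref{eq:pi} with $q=1$, the operators $K_t$ on $\ell^p$ are holomorphic in $\theta$ and continuous uniformly in $t$. So $\|K_t\|_p\le r<1$ for all $t$ on a small polydisc $U$, and
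\[
c_t=\sum_{m\ge0}K_t^me_0,\qquad F_t=(M_tc_t)_0
\]
are holomorphic and uniformly bounded on $U$. For real $\theta$ they are the minimizer and the minimum, because $\ell^p\subset\ell^2$. Finally, $P_t\to I$ strongly on $\ell^p$, so $K_t^me_0\to K_\infty^me_0$ for each $m$. These terms are dominated by $r^m$, which gives $c_t\to c_\infty$ and then $F_t\to F_\infty$.
\end{proof}

\begin{proof}[Proof of theorem \ref{t:cons}]
\emph{Step 1: The objective near $\theta_0$.} Apply lemma \ref{l:filter} at $\theta_0$. Substituting the model for $y_t$ gives
\[
v_t(\theta)=\sum_{j<t}b_{t,j}(\theta)\xi_{t-j},\qquad b_t=\big(\sigma_{\eta,0}\,\pi(d-d_0)*c_t,\ \sigma_{u,0}\,\pi(d)*c_t\big).
\]
Define $q>1$ by $1/p+1/q=3/2$. By \eqref{eq:pi} and Young's inequality, after shrinking $U$, the $b_t$ are uniformly bounded holomorphic maps into $\ell^2\times\ell^2$ that converge pointwise to $b_\infty$. Write $(v_1,\dots,v_n)'=B_n(\theta)\xi$, and let $\beta_\theta=b_\infty(z)$. Then
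\begin{equation}\label{eq:B}
|B_n(\theta)-T_n(\beta_\theta)|_n^2\le\frac1n\sum_{t=1}^n\|b_t(\theta)-b_\infty(\theta)\|_2^2\to0 .
\end{equation}
Here $\beta_\theta=c_\infty(z)(1-z)^da$, where the row vector $a=(\sigma_{\eta,0}(1-z)^{-d_0},\sigma_{u,0})$ satisfies $aa^*=f_0$. For real $\theta$, lemma \ref{l:filter} gives
\begin{equation}\label{eq:beta}
\beta_\theta^*\beta_\theta=F(\theta)\,a^*a/f_\theta .
\end{equation}
By lemma \ref{l:qf}(b), $\E|R_n(\theta)-R(\theta)|\to0$ for each $\theta\in U$, where $R=\sum_jb_{\infty,j}b_{\infty,j}'$ is holomorphic and equals $F(\theta)\int f_0/f_\theta$ for real $\theta$. These expectations are uniformly bounded, since $\E|R_n|\le|B_n|_n^2$. On a smaller polydisc, Cauchy's formula bounds $R_n-R$ and each of its derivatives by a constant times the integral of $|R_n-R|$ over a fixed torus in $U$. The same applies to $\bar F_n-F_\infty$. By dominated convergence,
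\begin{equation}\label{eq:unif}
R_n\pto R\quad\text{and}\quad\bar F_n\to F\quad\text{uniformly near }\theta_0,\text{ together with all derivatives.}
\end{equation}
In particular, $R_n(\theta_0)\pto F(\theta_0)$.

\emph{Step 2: The objective away from $\theta_0$.} Consider the compact set
\[
\Theta_c=\{\theta:\ 0\le d\le d_{\max},\ \ \sigma_\eta^2,\sigma_u^2\ge0,\ \ \sigma_\eta^2+\sigma_u^2=\sigma_{\eta,0}^2+\sigma_{u,0}^2\}.
\]
On $\Theta_c$, $\Var_\theta(y_{1:n})$ is continuous and positive definite, so $v_t$ and $F_t$ are continuous. Moreover, $F_t\uparrow F$ throughout $\Theta_c$. Within $\Theta$ this is lemma \ref{l:filter}. At the other points the model is white noise or pure fractional noise, and $F_t=\sigma_\eta^2+\sigma_u^2=F$.

Set $\delta=d_{\max}+1$ and $w=(\Delta_+^\delta y_1,\dots,\Delta_+^\delta y_n)'$. The symbol $\omega_\theta=(\sigma_\eta(1-z)^{\delta-d},\sigma_u(1-z)^\delta)$ is continuous in $\theta\in\Theta_c$ in the supremum norm, and $w=T_n(\omega_{\theta_0})\xi$. Hence
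\[
S_n(\theta):=\Var_\theta(w)=T_n(\omega_\theta)T_n(\omega_\theta)'
\]
is bounded and continuous in the spectral norm, uniformly in $n$. By lemma \ref{l:qf}(a), $S_n(\theta)\sim\phi_\theta:=|1-z|^{2\delta}f_\theta$. The $v_t(\theta)$ are an invertible linear transformation of $w$ with diagonal covariance matrix under $\theta$, so
\begin{equation}\label{eq:chol}
\sum_{t=1}^nv_t^2(\theta)/F_t(\theta)=w'S_n(\theta)^{-1}w .
\end{equation}

Fix $\theta_1\in\Theta_c\setminus\{\theta_0\}$. The ratio $f_0/f_{\theta_1}$ is not constant, since proportionality would force $d_1=d_0$ and proportional variances, and hence $\theta_1=\theta_0$. Jensen's inequality gives $F(\theta_1)\int f_0/f_{\theta_1}>F(\theta_0)$, where the left side may be infinite. By monotone convergence there are $m$ and $\epsilon>0$ with
\begin{equation}\label{eq:gap}
J:=(F_m(\theta_1)-\epsilon)\int\frac{\phi_{\theta_0}}{\phi_{\theta_1}+\epsilon}>F(\theta_0).
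\end{equation}
Put $H_n=S_n(\theta_1)+\epsilon I$. Choose a neighborhood $N$ of $\theta_1$ in $\Theta_c$ on which $F_m(\theta)\ge F_m(\theta_1)-\epsilon$ and $S_n(\theta)\le H_n$ for all $n$. Since $F_t\ge F_m$ for $t>m$, \eqref{eq:chol} yields
\begin{equation}\label{eq:key}
\inf_{\theta\in N}R_n(\theta)\ge\frac{F_m(\theta_1)-\epsilon}{n}\bigg(w'H_n^{-1}w-\max_{\theta\in\Theta_c}\sum_{t=1}^m\frac{v_t^2(\theta)}{F_t(\theta)}\bigg).
\end{equation}
The maximum is a finite random variable that does not depend on $n$. Lemma \ref{l:qf}(a) gives $H_nT_n(1/(\phi_{\theta_1}+\epsilon))\sim1$. Since $\|H_n^{-1}\|\le1/\epsilon$, it follows that $H_n^{-1}\sim1/(\phi_{\theta_1}+\epsilon)$, and then $H_n^{-1}T_n(\omega_{\theta_0})\sim\omega_{\theta_0}/(\phi_{\theta_1}+\epsilon)$. By lemma \ref{l:qf}(b), the right side of \eqref{eq:key} converges in probability to $J$. In view of \eqref{eq:gap} and step 1,
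\[
\Pr\Big(\inf_{\theta\in N}R_n(\theta)>R_n(\theta_0)\Big)\to1 .
\]

\emph{Step 3: Conclusion.} Finitely many such $N$ cover the complement in $\Theta_c$ of any open neighborhood of $\theta_0$. Thus the minimizers $\tilde\theta$ of $R_n$ over $\Theta_c$, which exist by continuity, converge in probability to $\theta_0$. With probability tending to one they all lie in $\Theta$, and then the minimizers over $\Theta$ are exactly their rescalings. This proves $(\hat d,\hat\rho)\pto(d_0,\rho_0)$. The rescaling that solves \eqref{eq:est} has the factor $R_n(\tilde\theta)/\bar F_n(\tilde\theta)$, which tends to one in probability by \eqref{eq:unif}.
\end{proof}

\begin{proof}[Proof of theorem \ref{t:norm}]
The criterion $L_n=\log\bar F_n+R_n/\bar F_n$ satisfies $L_n\ge1+\log R_n$, with equality when $\bar F_n=R_n$. Hence $\hat\theta$ in \eqref{eq:est} minimizes $L_n$. As $\hat\theta$ is consistent and $\theta_0$ is interior, $\nabla L_n(\hat\theta)=0$ with probability tending to one.

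\emph{Step 1: The Hessian.} By \eqref{eq:unif}, $\nabla^2L_n\pto\nabla^2L$ uniformly near $\theta_0$, where
\[
L(\theta)=\int(\log f_\theta+f_0/f_\theta).
\]
Near $\theta_0$, the first two derivatives of $\log f_\theta$ are $O(1+\log^2|\lambda|)$ and $f_0/f_\theta=O(|\lambda|^{-1/2})$. Differentiation under the integral is therefore allowed and gives $\nabla^2L(\theta_0)=\Gamma$. The components of $\nabla f_{\theta_0}$ are nonzero multiples of $|1-z|^{-2d_0}\log|1-z|$, $|1-z|^{-2d_0}$, and $1$. They are linearly independent, so $\Gamma$ is positive definite. By Taylor's theorem,
\begin{equation}\label{eq:taylor}
\sqrt n(\hat\theta-\theta_0)=-(\Gamma^{-1}+o_p(1))\sqrt n\,\nabla L_n(\theta_0).
\end{equation}

\emph{Step 2: The score.} Fix $\mu\in\mathbb R^3$. Let a dot or $\partial$ denote the derivative in the direction $\Gamma^{-1}\mu$, and evaluate everything at $\theta_0$. The variable $\dot v_t$ is a linear combination of $y_1,\dots,y_{t-1}$, so $\E v_t\dot v_t=0$ and $\E\dot R_n=0$. Together with $\E R_n=\bar F_n$, this shows that
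\[
\dot L_n=\dot R_n/\bar F_n+(1-R_n/\bar F_n)\,\partial\log\bar F_n
\]
has mean zero. Since $R_n=n^{-1}\xi'B_n'B_n\xi$,
\begin{equation}\label{eq:score}
\sqrt n\,\dot L_n=n^{-1/2}(\xi'G_n\xi-\tr G_n),\qquad G_n=\partial\big(B_n'B_n/\bar F_n\big).
\end{equation}
Cauchy's formula and dominated convergence give $\dot b_t\to\dot b_\infty$ in $\ell^2\times\ell^2$, so $\dot B_n\sim\dot\beta$ as in \eqref{eq:B}. Furthermore, $B_nB_n'=\diag(F_1,\dots,F_n)\le FI$ and $\beta\beta^*=F$, so $B_n$ and $\beta$ are bounded. Lemma \ref{l:qf}(a) thus gives $B_n'B_n\sim\beta^*\beta$ and $B_n'\dot B_n\sim\beta^*\dot\beta$. With \eqref{eq:unif} and \eqref{eq:beta},
\[
G_n\sim g:=\partial(\beta^*\beta/F)=-\psi\,a^*a/f_0,\qquad\psi=\partial\log f_\theta=\mu'\Gamma^{-1}\nabla\log f_{\theta_0}.
\]
(The derivative is taken in $L^1$ and so agrees almost everywhere with the pointwise one.)

The matrix $a^*a/f_0$ is an orthogonal projection of rank one. Its diagonal entries are $\sigma_{\eta,0}^2$ and $\sigma_{u,0}^2$ times the second and third components of $\nabla\log f_{\theta_0}$. By the definition of $\Gamma$,
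\begin{equation}\label{eq:g}
\|g\|_{L^2}^2=\int\psi^2=\mu'\Gamma^{-1}\mu,\qquad\int g_{11}=-\sigma_{\eta,0}^2\mu_2,\qquad\int g_{22}=-\sigma_{u,0}^2\mu_3 .
\end{equation}
The variance bound \eqref{eq:var} shows that \eqref{eq:score} is $O_p(1)$ for every $\mu$, so \eqref{eq:taylor} becomes
\begin{equation}\label{eq:lin}
\sqrt n\,\mu'(\hat\theta-\theta_0)=-n^{-1/2}(\xi'G_n\xi-\tr G_n)+o_p(1).
\end{equation}
By lemma \ref{l:qf}(c) and \eqref{eq:g}, this converges to $\mathrm N(0,\,2\mu'\Gamma^{-1}\mu+\kappa_\eta\mu_2^2+\kappa_u\mu_3^2)$, provided that either $\mu_2=\mu_3=0$ or the fourth powers are uniformly integrable. The first case gives the claim for $\hat d$, which is unaffected by rescaling. The second, with the Cram\'er--Wold device, gives the claim for $\hat\theta$.
\end{proof}

\paragraph{Failure without uniform integrability.}
Let $d_0<d_{\max}$ and let the $u_t$ be independent standard normal. Let the $\eta_t$ be independent and symmetric, with $\eta_t^2=1+\sqrt t$ with probability $1/(t+1)$ and $\eta_t^2=1-1/\sqrt t$ otherwise. Their first four moments are $0,1,0,2$, so both assumptions hold. Take $\mu=(0,1,-1)'$ in \eqref{eq:lin} and subtract $T_n(\diag(-1,1))$ from $G_n$. By \eqref{eq:g} and the second case of lemma \ref{l:qf}(c),
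\[
\sqrt n(\hat\rho-1)=X_n-n^{-1/2}\sum_{t\le n}(u_t^2-1)+Z_n+o_p(1),\qquad X_n=n^{-1/2}\sum_{t\le n}(\eta_t^2-1),
\]
where $Z_n$ is asymptotically normal. If the left side were asymptotically normal, a union bound would give $\limsup_n\Pr(X_n>x)\le Ce^{-x^2/C}$ for some $C$ and all $x>0$. But $X_n\ge N_n/\sqrt2-2$, where $N_n$ counts the $t\in(n/2,n]$ with $\eta_t^2>1$. The limit of $N_n$ is Poisson with mean $\log2$, whose tail violates this bound. So $\hat\rho$ is not asymptotically normal, and by the delta method neither is $\hat\theta$, whatever scale is chosen.

\section{Quadratic forms in the shocks}\label{app:qf}
\begin{lemma}[Approximately Toeplitz matrices]\label{l:qf}
Let assumptions \ref{a:model} and \ref{a:mom} hold, and let $B_n\sim\beta$ and $C_n\sim\gamma$.
\begin{itemize}
\item[(a)] If the dimensions conform, $\sup_n\|B_n\|<\infty$, and $\beta$ is bounded, then $B_nC_n\sim\beta\gamma$.
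\item[(b)] If $\beta$ and $\gamma$ are $1\times2$, then $n^{-1}(B_n\xi)'(C_n\xi)\to\sum_h\beta_{[h]}\gamma_{[h]}'$ in mean. For real Fourier coefficients the limit equals $\int\beta\gamma^*$.
\item[(c)] Let $G_n\sim g$ be real and symmetric, with $g$ of size $2\times2$. Suppose that $\{\eta_t^4\}$ and $\{u_t^4\}$ are uniformly integrable, or that $\int g_{11}=\int g_{22}=0$. Then $n^{-1/2}(\xi'G_n\xi-\tr G_n)\dto\mathrm N(0,V(g))$, where
\[
V(g)=2\|g\|_{L^2}^2+\frac{\kappa_\eta}{\sigma_{\eta,0}^4}\Big(\int g_{11}\Big)^2+\frac{\kappa_u}{\sigma_{u,0}^4}\Big(\int g_{22}\Big)^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}[Proof of lemma \ref{l:qf}]
Let $\mathcal G_t=\sigma(\xi_s:s\le t)$. Independence of the two sequences gives $\E(\eta_t^ju_t^k|\mathcal G_{t-1})=\E\eta_t^j\,\E u_t^k$ for $j,k\le4$. Conditioning successively on earlier dates shows that the moments of $\xi$ up to order four are those of independent variables. It also shows that products of two distinct components of $\xi$ have bounded fourth moments. In particular, for real symmetric $G$,
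\begin{equation}\label{eq:var}
\Var(\xi'G\xi)=2\tr G^2+\sum_k\kappa_{(k)}G_{kk}^2\le Cn|G|_n^2,
\end{equation}
where $\kappa_{(k)}$ is the fourth cumulant of the $k$-th component of $\xi$.

(a) For a trigonometric polynomial $\tau$, the matrices $T_n(\beta)T_n(\tau)$ and $T_n(\beta\tau)$ differ in a bounded number of columns, each of bounded norm. Since $\|T_n(\tau)\|$ is bounded, $B_nT_n(\tau)\sim\beta\tau$. Consequently,
\[
\limsup_n|B_nC_n-T_n(\beta\gamma)|_n\le\Big(\sup_n\|B_n\|+\sup_\lambda\|\beta\|\Big)\|\gamma-\tau\|_{L^2},
\]
and the right side can be made arbitrarily small.

(b) By the Cauchy--Schwarz inequality, $n^{-1}\E|(B\xi)'(C\xi)|\le|B|_n|C|_n$. By bilinearity it therefore suffices to treat $B_n=T_n(\beta)$ and $C_n=T_n(\gamma)$ for trigonometric polynomials $\beta$ and $\gamma$. The form is then a fixed linear combination of sample autocovariances of $\xi_t$, which converge in mean square by \eqref{eq:var}.

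(c) Let $\tau=\sum_{|h|\le m}g_{[h]}z^h$. The $g_{[h]}$ are real with $g_{[-h]}=g_{[h]}'$, because $G_n$ is real and symmetric. By \eqref{eq:var}, replacing $G_n$ with $T_n(\tau)$ changes the statistic by a centered term whose variance has upper limit at most $C\|g-\tau\|_{L^2}^2$. As $m\to\infty$ this bound vanishes and $V(\tau)\to V(g)$, so it suffices to treat $G_n=T_n(\tau)$. With $\xi_s=0$ for $s\le0$, the centered form is then the sum of the martingale differences
\[
D_t=\xi_t'g_{[0]}\xi_t-\tr g_{[0]}+2\sum_{h=1}^m\xi_t'g_{[h]}\xi_{t-h}.
\]
The $D_t^2$ are uniformly integrable. Indeed, products of distinct components have bounded fourth moments, and the squared components either have uniformly integrable squares or do not occur. For $t>m$, $\E(D_t^2|\mathcal G_{t-1})$ is a fixed polynomial of degree at most two in $\xi_{t-1},\dots,\xi_{t-m}$, with mean $V(\tau)$. These variables have bounded variance and are uncorrelated at lags exceeding $m$, so their average converges in probability to $V(\tau)$. The martingale CLT completes the proof.
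\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Baxter, G. (1962). An asymptotic result for the finite predictor. \emph{Mathematica Scandinavica} 10, 137--144.

Dunsmuir, W. (1979). A central limit theorem for parameter estimation in stationary vector time series and its application to models for a signal observed with noise. \emph{Annals of Statistics} 7, 490--506.

Giraitis, L. and Surgailis, D. (1990). A central limit theorem for quadratic forms in strongly dependent linear variables and its application to asymptotical normality of Whittle's estimate. \emph{Probability Theory and Related Fields} 86, 87--104.

Gray, R. M. (2006). Toeplitz and circulant matrices: A review. \emph{Foundations and Trends in Communications and Information Theory} 2, 155--239.

Grenander, U. and Szeg\H{o}, G. (1958). \emph{Toeplitz Forms and Their Applications}. University of California Press.

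Griffin, M., Samorodnitsky, G., and Matteson, D. S. (2020). Likelihood inference for possibly non-stationary processes via adaptive overdifferencing. arXiv:2011.04168.

Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

Hannan, E. J. (1973). The asymptotic theory of linear time-series models. \emph{Journal of Applied Probability} 10, 130--145.

Hartl, T. (2021). Monitoring the pandemic: A fractional filter for the COVID-19 contact rate. arXiv:2102.10067.

Hartl, T. (2023). \emph{Fractional Unobserved Components and Factor Models: Econometric Theory and Applications}. Dissertation, University of Regensburg.

Hartl, T., Tschernig, R., and Weber, E. (2020). Fractional trends and cycles in macroeconomic time series. arXiv:2005.05266.

Hosoya, Y. and Taniguchi, M. (1982). A central limit theorem for stationary processes and the parameter estimation of linear processes. \emph{Annals of Statistics} 10, 132--153.

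Hualde, J. and Robinson, P. M. (2011). Gaussian pseudo-maximum likelihood estimation of fractional time series models. \emph{Annals of Statistics} 39, 3152--3181.

Meyers, N. G. (1963). An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. \emph{Annali della Scuola Normale Superiore di Pisa} 17, 189--206.

Nielsen, M. \O. (2015). Asymptotics for the conditional-sum-of-squares estimator in multivariate fractional time-series models. \emph{Journal of Time Series Analysis} 36, 154--188.

Robinson, P. M. (2006). Conditional-sum-of-squares estimation of models for stationary time series with long memory. \emph{IMS Lecture Notes--Monograph Series} 52, 130--137.

Subba Rao, S. and Yang, J. (2021). Reconciling the Gaussian and Whittle likelihood with an application to estimation in the frequency domain. \emph{Annals of Statistics} 49, 2774--2802.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{Annals of Mathematical Statistics} 20, 595--601.
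\par}
\end{document}
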